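# A short convergence proof for the generalized continuation Newton method with the trust-region updating strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Luo and Xiao for their continuation Newton method, which solves an underdetermined system $F(x)=0$ and reuses old Jacobian matrices. The proof rests on one observation: the quantity $\sqrt{1+\Delta t_k}\,\|F(x_k)\|$, where $\Delta t_k$ is the time step, decreases at every iteration, whether the trial step is accepted or rejected. No Lipschitz constant and no lower bound on the time step are needed. The same argument shows that the iterates converge and that only finitely many Jacobian matrices are evaluated. The accompanying theorem on local superlinear convergence is false as stated. We give a counterexample and prove a corrected version.

## 1 Introduction

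Finding a point that satisfies a set of equality constraints means solving a system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ and $m\le n$. We write $J=F'$ for the Jacobian, $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}(A)$ for the $m$-th singular value of an $m\times n$ matrix $A$.

Luo and Xiao [10] solve (1) by following the Newton flow. A trust-region ratio controls the time step $\Delta t_k$ and decides when the stored Jacobian matrix $J_k$ is replaced. Their global convergence theorem [10, Theorem 1] is the following.

> *If $F$ is continuously differentiable, $J$ is Lipschitz continuous on $\mathbb R^n$, and $\sigma_{\min}(J_k)\ge c>0$ for all $k$, then $\liminf_{k\to\infty}\|F(x_k)\|=0$.*

The only proof we know is the one in [10]. It adapts the analysis of the square case by Luo, Xiao and Lv [11], and the later paper [12] refers to these two for convergence. That proof derives a threshold for the time step from a Lipschitz remainder estimate. It then bounds $\Delta t_k$ from below by examining the first crossing of the threshold, with separate cases for new and reused Jacobian matrices, and finally sums over a subsequence of successful steps. Two further lemmas, both local, address the convergence of the iterates and the growth of $\Delta t_k$.

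We replace these steps by one inequality for $\sqrt{1+\Delta t_k}\,\|F(x_k)\|$. It does not depend on the age of $J_k$, and it shows that the trial steps have finite total length. The continuity of $J$ then finishes the proof. The resulting theorem has a weaker hypothesis and a stronger conclusion than the one above.

The general ideas behind this argument are known. Powell [14, 15] controlled sums over all trust-region iterations by sums over the successful ones, and the passage from summable steps to a ratio tending to one is classical in that theory. Eisenstat and Walker [5] analyzed tests on the reduction of the residual assuming only a continuous Jacobian. Bounding the length of a Newton-type path by the residual goes back to Graves [6]; see Polyak and Tremba [13] for damped steps. Lyapunov functions that add a power of the radius to the objective appear in [2, 3]; see also the recent work of Rieussec and Bastin [16]. Our contribution is the product form, which fits the damping factor $\Delta t/(1+\Delta t)$, and its use to avoid all bookkeeping of reused Jacobian matrices.

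Two points in [10] need correction. First, its local theorem [10, Theorem 2] asserts superlinear convergence to a prescribed zero $x^*$ from every nearby starting point. Both the limit and the rate can fail, so we prove a corrected statement instead. Second, the pseudocode in [10] differs from the Jacobian updating formula [10, (28)], on which the proofs there rely. We adopt the formula. For the pseudocode read literally, we show that global convergence can fail, and we determine exactly when it holds.

Section 2 recalls the method. Section 3 proves global convergence and then the local result. Section 4 contains the two counterexamples, and Section 5 concludes. Numbers of statements and equations in [10] refer to its arXiv version.

## 2 Continuation Newton methods

Everything in this section is taken from [10], apart from some notation.

### 2.1 The generalized continuation Newton step

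Let $A^+=A^T(AA^T)^{-1}$ denote the pseudo-inverse of a matrix of full row rank. Along the Newton flow $\dot x=-J(x)^+F(x)$ of Davidenko [4], Branin [1] and Tanabe [18], the residual decays like $e^{-t}$. A linearized implicit Euler step of length $\Delta t_k>0$, with the stored matrix $J_k$ in place of $J(x_k)$, gives the trial step

$$s_k=-\alpha_kJ_k^+F(x_k),\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}\in(0,1). \tag{2}$$

### 2.2 The trust-region updating strategy

Put $r_k=\|F(x_k)\|$. The trial step is judged by the ratio

$$\rho_k=\frac{r_k-\|F(x_k+s_k)\|}{\alpha_kr_k}. \tag{3}$$

It is *accepted* if $\rho_k\ge\eta_a=10^{-6}$ and *rejected* otherwise. We call it *good* if $|1-\rho_k|\le 1/4$. The next time step is

$$\Delta t_{k+1}=\begin{cases}2\Delta t_k,& |1-\rho_k|\le 1/4,\\ \Delta t_k,& 1/4<|1-\rho_k|<3/4,\\ \Delta t_k/2,& |1-\rho_k|\ge 3/4.\end{cases} \tag{4}$$

### 2.3 The updating technique of the Jacobian matrix

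The stored matrix is kept after a good step and replaced after any other step [10, (28)]:

$$J_{k+1}=\begin{cases}J_k,&\text{if step } k\text{ is good},\\ J(x_{k+1}),&\text{otherwise}.\end{cases} \tag{5}$$

**Algorithm 1** (Luo and Xiao). Choose $x_0$ and $\Delta t_0>0$ (in [10], $\Delta t_0=10^{-2}$), and set $J_0=J(x_0)$. For $k=0,1,2,\ldots$:

1. Compute $s_k$ and $\rho_k$ from (2) and (3).
2. Set $x_{k+1}=x_k+s_k$ if the step is accepted, and $x_{k+1}=x_k$ otherwise.
3. Compute $\Delta t_{k+1}$ and $J_{k+1}$ from (4) and (5).

As in the analysis of [10], Jacobian evaluations are exact, and the stopping tolerance and the iteration limit are ignored. If some $r_k$ vanishes, the method stops at a solution. We therefore assume $r_k>0$ for all $k$.

## 3 Algorithm analysis

Throughout this section $F$ is continuously differentiable and $c$ is a positive constant. The nondegeneracy condition is

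$$\sigma_{\min}(J_k)\ge c. \tag{6}$$

We first record two standard estimates for a single step.

**Lemma 1.** *If (6) holds at iteration $k$, then*

$$\|s_k\|\le\frac{\alpha_kr_k}{c},\qquad |1-\rho_k|\le\frac1c\max_{0\le t\le1}\|J(x_k+ts_k)-J_k\|. \tag{7}$$

**Proof.** The first bound follows from $\|J_k^+\|\le1/c$. Since $J_kJ_k^+=I$, we have $\|F(x_k)+J_ks_k\|=(1-\alpha_k)r_k$. Hence, by (3) and the triangle inequality,

$$\alpha_kr_k|1-\rho_k|=\Big|\,\|F(x_k+s_k)\|-\|F(x_k)+J_ks_k\|\,\Big|\le\Big\|\int_0^1\big(J(x_k+ts_k)-J_k\big)s_k\,dt\Big\|.$$

The second bound now follows from the first. ∎

The next lemma is the key step. It concerns the weighted residual

$$V_k=\sqrt{1+\Delta t_k}\;r_k .$$

**Lemma 2.** *If (6) holds for $k=0,\ldots,N$, then $V_{k+1}\le(1-\alpha_k/4)V_k$ for these $k$, and*

$$c\sum_{k=0}^N\|s_k\|\le\sum_{k=0}^N\alpha_kr_k\le4V_0. \tag{8}$$

**Proof.** An accepted step gives $r_{k+1}=(1-\rho_k\alpha_k)r_k$, and every step gives $r_{k+1}\le r_k$. In the first two cases of (4) the step is accepted, with $\rho_k\ge3/4$ and $\rho_k>1/4$ respectively. In the three cases, $1+\Delta t_k$ is multiplied by $1+\alpha_k$, $1$ and $1-\alpha_k/2$. So $V_{k+1}/V_k$ is at most, respectively,

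$$\sqrt{1+\alpha_k}\,\Big(1-\frac{3\alpha_k}{4}\Big),\qquad 1-\frac{\alpha_k}{4},\qquad \sqrt{1-\frac{\alpha_k}{2}}.$$

Each of these is at most $1-\alpha_k/4$, because $\sqrt{1+a}\le1+a/2$. Thus $c\|s_k\|\le\alpha_kr_k\le\alpha_kV_k\le4(V_k-V_{k+1})$, and summation gives (8). ∎

We can now prove global convergence. The following statement contains [10, Theorem 1].

**Theorem 1.** *Let $F$ be continuously differentiable, and let Algorithm 1 satisfy (6) for all $k$. Then $\|F(x_k)\|\to0$, and $x_k$ converges to a zero $\bar x$ of $F$ with $\|\bar x-x_0\|\le4V_0/c$. Moreover, all but finitely many steps are good. In particular, $\Delta t_k\to\infty$ and the Jacobian is evaluated only finitely often.*

**Proof.** By (8), $s_k\to0$ and $x_k$ converges to a point $\bar x$ with $\|\bar x-x_0\|\le4V_0/c$.

Suppose that infinitely many steps are not good. By (5), $J_k=J(x_{l(k)})$, where the index $l(k)$ of the latest evaluation tends to infinity. Hence $J_k\to J(\bar x)$, and (7) gives $\rho_k\to1$. Then all late steps are good, a contradiction.

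So $\Delta t_k$ is doubled at every step from some index on, and $r_k\le V_0/\sqrt{1+\Delta t_k}\to0$. By continuity, $F(\bar x)=0$. ∎

**Remark 1.** The constants of [10] only make the formulas neat. In (4), replace the factors $2,\ 1/2$ by $\gamma_1>1>\gamma_2>0$ and the thresholds $1/4,\ 3/4$ by $0<\eta_1<\eta_2<1$. Call a step good if $|1-\rho_k|\le\eta_1$, and let $0<\eta_a\le1-\eta_2$. Take

$$V_k=(1+\Delta t_k)^\theta r_k,\qquad \theta=\min\Big\{1,\ \frac{1-\eta_1}{2(\gamma_1-1)}\Big\}.$$

Since $(1+a)^\theta\le1+\theta a$, the same three cases give $V_{k+1}\le(1-\kappa\alpha_k)V_k$ with $\kappa=\min\{(1-\eta_1)/2,\ 1-\eta_2,\ \theta(1-\gamma_2)\}$. Theorem 1 follows as before, with $1/\kappa$ in place of $4$.

**Remark 2.** Lemmas 1 and 2 do not use (5). If the Jacobian is also re-evaluated after some good steps, the proof of Theorem 1 is unchanged, and all its conclusions hold except the finiteness of the number of evaluations.

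We turn to the behaviour near a zero $x^*$, and write $B_\delta=\{x:\|x-x^*\|\le\delta\}$. Example 1 below shows that Algorithm 1 need not converge to $x^*$ and need not converge superlinearly. The following theorem replaces [10, Theorem 2].

**Theorem 2.** *Let $F$ be continuously differentiable, with $F(x^*)=0$ and $\sigma_{\min}(J(x))\ge c$ on $B_\delta$. For each $q\in(0,1/2]$ there is a neighbourhood $U$ of $x^*$ such that the following hold for all $x_0\in U$.*

*(a) Every step of Algorithm 1 is good, and $x_k$ converges to a zero $\bar x\in B_\delta$ with*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le q .$$

*If $m=n$, then $\bar x=x^*$.*

*(b) If, in addition to (5), one sets $J_k=J(x_k)$ for infinitely many $k$ (for instance $k=1,2,4,8,\ldots$), then (a) still holds and the convergence to $\bar x$ is Q-superlinear.*

**Proof.** Let $M=\max_{B_\delta}\|J\|\ge c$ and $\varepsilon=qc/(2M)\le1/4$. Decrease $\delta$ so that $\|J(x)-J(y)\|\le\varepsilon c$ for $x,y\in B_\delta$, and put

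$$U=\Big\{x:\ \|x-x^*\|+\frac4c\sqrt{1+\Delta t_0}\,\|F(x)\|<\delta\Big\}.$$

If $x_0\in U$ and $x_0,\ldots,x_N\in B_\delta$, then (6) holds up to $N$, and (8) gives $x_N+s_N\in B_\delta$. By induction, all iterates and trial points lie in $B_\delta$. Theorem 1 and Remark 2 give $x_k\to\bar x$, $F(\bar x)=0$ and $\alpha_k\to1$. By (7), $|1-\rho_k|\le\varepsilon$, so every step is good.

For large $k$ we have $r_{k+1}/r_k=1-\alpha_k\rho_k\le1/2$, and hence $\|x_{k+1}-\bar x\|\le\sum_{j>k}r_j/c\le2r_{k+1}/c$. Also $r_k\le M\|x_k-\bar x\|$. Therefore

$$\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le\frac{2M}{c}\,(1-\alpha_k\rho_k). \tag{9}$$

The upper limit of the right side is at most $2M\varepsilon/c=q$. In case (b) we have $J_k\to J(\bar x)$, so $\rho_k\to1$ by (7), and the right side of (9) tends to zero.

Finally, if $m=n$, then

$$0=\|F(\bar x)-F(x^*)\|\ge\|J(x^*)(\bar x-x^*)\|-\varepsilon c\|\bar x-x^*\|\ge(1-\varepsilon)c\,\|\bar x-x^*\|,$$

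so $\bar x=x^*$. ∎

**Remark 3.** In case (a) the matrix $J_0$ is never replaced, so Algorithm 1 is a damped chord method. The linear rate of chord methods is classical [7, 8], as is the remedy of occasional re-evaluation, due to Shamanskii [17]. See [9] for Newton-like methods with approximate Jacobian matrices in the underdetermined case.

## 4 Examples

The first example refutes [10, Theorem 2].

**Example 1.** Let $F(u,v)=u+u^2$ and $x^*=(0,0)$. The Jacobian $J=(1+2u,\ 0)$ is Lipschitz continuous, and $\sigma_{\min}(J)\ge1/2$ on $B_{1/4}$. So the hypotheses of that theorem hold.

Start at any $(u_0,v_0)$ with $0<u_0\le1/6$. Suppose that $J_k=J_0$, $0<u_k\le u_0$ and $v_k=v_0$. The trial point is then $(w_k,v_0)$, where

$$w_k=u_k\Big(1-\alpha_k\frac{1+u_k}{1+2u_0}\Big)\in(0,u_k),\qquad \rho_k=\frac{1+u_k+w_k}{1+2u_0}\in\Big[\frac34,\,1\Big].$$

The step is good, so by induction the supposition holds for all $k$, and $u_{k+1}=w_k$. Theorem 1 gives $u_k\to0$ and $\alpha_k\to1$. Consequently,

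$$x_k\to(0,v_0),\qquad \frac{u_{k+1}}{u_k}\to\frac{2u_0}{1+2u_0}>0 .$$

The limit differs from $x^*$ unless $v_0=0$, and the rate is exactly linear for every $v_0$. Such starting points lie in every neighbourhood of $x^*$. Deleting the variable $v$ shows that superlinear convergence also fails for $m=n=1$.

The faulty step in [10] is the rearrangement between its equations (48) and (49). It requires $J_k^+J(x_k)=I$, which holds only if $m=n$ and $J_k=J(x_k)$.

The second example concerns the pseudocode in [10, Algorithm 1], which skips the Jacobian update after a rejected step. Read literally, it replaces (5) by

$$J_{k+1}=\begin{cases}J_k,&\text{if step } k\text{ is good or rejected},\\ J(x_{k+1}),&\text{otherwise}.\end{cases} \tag{10}$$

No step is rejected in Theorem 2 or Example 1, so both hold under either rule. Globally, however, rule (10) can stall.

**Example 2.** Let $F(u,v)=101-u+g(u+v)$, where $g(t)=2\max\{t-3/4,\,0\}^2$. This function vanishes at $(101,-101)$. Its Jacobian $(g'-1,\ g')$ is Lipschitz continuous and has norm at least $1/\sqrt2$ everywhere.

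Take $x_0=(0,0)$ and $\Delta t_0=10^{-2}$. Then $J_0=(-1,0)$, $s_0=(1,0)$ and $\rho_0=7/8$, so $x_1=(1,0)$ and $J_1=J_0$. While this point and this matrix are kept, every trial point has the form $(1+h,0)$ with $h>0$, and

$$F(1+h,0)=F(1,0)+2h^2>F(1,0)>0 .$$

Under (10), all steps after the first are therefore rejected, and the residual stays at $100.125$. Under (5), the method converges by Theorem 1.

An endless run of rejections is the only way in which (10) can fail.

**Proposition 1.** *Assume the hypotheses of Theorem 1, with (10) in place of (5). Then $\|F(x_k)\|\to0$ if and only if infinitely many steps are accepted.*

**Proof.** If only finitely many steps are accepted, $r_k$ is eventually a positive constant.

Conversely, let infinitely many steps be accepted. By (8), $s_k\to0$ and $x_k\to\bar x$. Suppose that $F(\bar x)\ne0$. Then (8) gives $\alpha_k\to0$, so $\Delta t_k\to0$. Infinitely many Jacobian evaluations would give $\rho_k\to1$ and $\Delta t_k\to\infty$, as in Theorem 1. Hence, for large $k$, $J_k$ is a fixed matrix $A$ and each step is good or rejected. Good steps occur infinitely often by assumption, and rejected steps occur infinitely often because $\Delta t_k\to0$. Since $\eta_a<3/4$, the sequence $\rho_k$ has no limit.

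However, $\varphi=\|F\|$ is continuously differentiable near $\bar x$. For large $k$, the mean value theorem gives $\rho_k=\nabla\varphi(\xi_k)^TA^+F(x_k)/r_k$ with $\xi_k$ between $x_k$ and $x_k+s_k$. This expression converges, a contradiction. ∎

## 5 Conclusions

The global convergence of the method of Luo and Xiao follows from the inequality $V_{k+1}\le(1-\alpha_k/4)V_k$ and the continuity of the Jacobian. The argument also gives the convergence of the iterates, the growth of the time step, and the finiteness of the number of Jacobian evaluations. Like the original theorem, it gives no explicit bound on the number of iterations.

The analysis has two consequences for implementations. An old Jacobian matrix should be replaced after a rejected step, as (5) prescribes. The local rate is in general only linear, and any infinite schedule of additional Jacobian evaluations makes it superlinear.
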